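# TIGHT RADIUS–SAMPLE LAWS FOR DELETION SMOOTHING ON TWO RANDOM TEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomizing the deletion rate lets randomized smoothing certify $r$ token edits with polynomially many samples, provided the threshold is small and every sample is labeled harmful. We determine how much of this gain remains once a single benign input must be accepted. The harmful and benign inputs are independent, fully editable texts of $n$ i.i.d. tokens from a fixed finite vocabulary. We consider sample budgets $n^2\le N\le\exp(n^\gamma)$, for any fixed $\gamma<1$, and thresholds of at least $N^{-2}$. Write $t=\log N$. Over all rate distributions and detectors, the best radius under the existing joint-removal certificate is $\Theta(\sqrt n+n^{1/3}t^{2/3})$. Under the strongest certificate based on one probability estimate, it is $\Theta(\sqrt n\,t^{1/4}+n^{1/3}t^{2/3})$. Both laws hold with probability arbitrarily close to one, and fixed rates attain them. A fixed Beta distribution with the existing certificate reaches only $\Theta(n^{1/3})$, however large the budget. The main tool is a tail bound for subsequence counts, proved by forward and reverse hypercontractivity.

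## 1 INTRODUCTION

A certified harmful-content filter must keep rejecting a harmful request after an attacker edits it. Deletion smoothing obtains this guarantee by running a detector on random subsequences of the input (Huang et al., 2023; 2024). Its certificate rests on the event that all edited tokens are deleted. At a fixed deletion rate, this event becomes exponentially rare as the number of edits grows.

Anonymous (2027), which we call the source paper, draws the rate from a Beta distribution. The event then has polynomially small probability, and polynomially many unanimous samples certify the input at a small enough threshold. Two questions remain. First, the analysis places no condition on benign inputs, so it does not say which radii a useful classifier can reach. Second, as its Appendix B.6 observes, the certificate distinguishes deletion patterns that produce the same text, and may therefore be loose.

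We answer both questions for the smallest nontrivial task: certify one random text and accept another. The designer sees both texts before choosing the rate distribution, detector and threshold. The obstruction we find therefore belongs to the deletion mechanism itself, and further inputs would only add constraints.

We make three contributions for long i.i.d. texts over a fixed vocabulary, under the budget and threshold conditions of Theorem 1. We first determine the best radius under the existing certificate up to constants. Its sample cost jumps: $O(n)$ samples certify $c\sqrt n$ edits, while exceeding $C\sqrt n$ edits takes more than $\exp(n^{1/4})$. We then determine the best radius under the optimal certificate, which passes this barrier with $n^2$ samples but gains only a factor $(\log n)^{1/4}$ at polynomial budgets. Finally, we show that a fixed Beta distribution with the existing certificate stops at order $n^{1/3}$. The source paper's theorems, which are conditional on unanimous votes, remain valid.

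## 2 Preliminaries and Related Work

### 2.1 Related Work

Deletion certificates were introduced by Huang et al. (2023; 2024) and extended to random rates in the source paper. The optimal certificate for a given kernel is a Neyman–Pearson, or fractional-knapsack, bound (Lee et al., 2019; Chen et al., 2025). Impossibility theorems for $\ell_p$ smoothing weigh robustness against the distinguishability of distant inputs (Blum et al., 2020; Yang et al., 2020). Our formulation shares this idea and adds the sample budget. We use the reduction of approximate indistinguishability to randomized response due to Kairouz et al. (2015).

The closest technical work concerns subsequence counts. Janson and Szpankowski (2020) use the orthogonal expansion of Appendix B.2 to prove asymptotic normality for individual patterns, including random patterns of length $o(n^{2/5})$. Jeong and Pernice (2026) compute the exponential growth of the second moment, and give a block-alignment test that separates subsequences from independent strings at each fixed retention rate. Our Lemma 10 is a test of this kind for vanishing retention rates. It also borrows coarse-graining from directed polymers (Lacoin, 2010). Our upper bounds require a different estimate: for one typical text, both tails of the count must be controlled outside an exponentially small set of patterns. We obtain the lower tail from reverse hypercontractivity (Borell, 1982; Mossel et al., 2013).

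### 2.2 Problem Setup

Let $\pi$ be a fixed distribution with full support on a vocabulary $\mathcal V$ of size $2\le V<\infty$. The harmful text $x$ and benign text $y$ are drawn independently from $\pi^n$. Let $\mathcal B_r(x)$ contain the texts within $r$ substitutions, insertions and deletions of $x$.

A *scheme* consists of a distribution $\nu$ on $[0,1]$, a detector $f:\mathcal V^*\to[0,1]$, and a threshold $\tau\in(0,1)$. It draws $Q\sim\nu$ and deletes each token independently with probability $Q$. Write $K_x$ for the output distribution and $p(x)=K_xf$ for the expectation of $f$. An input is rejected when $p\ge\tau$. Independent detector decisions on $x$ give a Clopper–Pearson lower bound $\underline p$ with fixed error probability $\alpha\in(0,1/4]$.

With $c_r=\mathbb E[Q^r]$, the *joint-removal* and *exact* certificates are

$$
\begin{aligned}
L^{\rm rem}_r(\underline p)&=[\underline p-1+c_r]_+,\\
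L^{\rm ex}_r(\underline p)&=\inf\{K_{x'}g:\ x'\in\mathcal B_r(x),\ 0\le g\le1,\ K_xg\ge\underline p\}.
\end{aligned}\tag{1}
$$

For $r\le n$, the source paper's grouped deletion certificate equals $L^{\rm rem}_r$ (its Theorem 7 and the proof of its Theorem 8). The exact certificate is the largest bound that uses only $x$ and $\underline p$ and is valid for all detectors. In particular, $L_r^{\rm ex}\ge L_r^{\rm rem}$.

A scheme *separates* $x$ from $y$ at radius $r$ with budget $N$ if:

1. the benign text is accepted, meaning $p(y)<\tau$;
2. for some sample count at most $N$, the event $L_r(\underline p)\ge\tau$ has probability at least $1/2$;
3. $\tau\ge N^{-2}$.

The last condition excludes thresholds far too small to resolve by sampling. The source paper's experiments satisfy it, and we use it only in the upper bound for the exact certificate.

Let $R^{\rm rem}(N)$ and $R^{\rm ex}(N)$ be the largest separating radii $r\le n$ under the two certificates, or zero if there is none. The scheme may depend on $x,y,r,N$, and its expected deletion rate is unrestricted. Define $R^{\rm Beta}(N)$ like $R^{\rm rem}(N)$, but with $\nu=\mathrm{Beta}(a,b)$.

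## 3 Main Results

### 3.1 Optimal Certified Radii

**Theorem 1** (Radius–sample laws). *Fix $\pi$, $\alpha$ and $\gamma,\eta\in(0,1)$. There are $c,C>0$ such that the following holds for all sufficiently large $n$. If $t=\log N\in[2\log n,n^\gamma]$, then with probability at least $1-\eta$ over $x,y$,*

$$
c\le\frac{R^{\rm rem}(N)}{\sqrt n+n^{1/3}t^{2/3}}\le C,
\qquad
c\le\frac{R^{\rm ex}(N)}{\sqrt n\,t^{1/4}+n^{1/3}t^{2/3}}\le C. \tag{2}
$$

*Both lower bounds are attained by schemes with a fixed deletion rate, chosen as a function of $n$ and $N$.*

*Proof sketch.* Given its length $m$, the output is a uniformly random subsequence, whatever the rate distribution. Overwriting the last $r$ tokens of $x$ can be detected from this output with log-odds of order $mr/n$. Above the stated radius, we show that the detector's behavior on $(x,y)$ can be reproduced, up to error $N^{-4}$, on $x$ and this attacked text. No valid certificate can then pass. For joint removal, it suffices to compare overlaps. The three constructions use one retained token, one rare subsequence, and a long-output alignment test. Appendices B–D give the full proof. □

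### 3.2 Limits of the Beta Distribution

**Theorem 2** (Beta-distributed rates). *Fix $\pi$, $\alpha$, $\eta\in(0,1)$ and $a,b>0$. There are $c,C>0$ such that, for sufficiently large $n$, with probability at least $1-\eta$,*

$$
R^{\rm Beta}(N)\le Cn^{1/3}\ \text{ for all }N,
\qquad
R^{\rm Beta}(N)\ge cn^{1/3}\ \text{ for all }N\ge Cn^{2b/3}.
$$

*Proof sketch.* The texts become distinguishable at output length of order $n^{2/3}$. Shorter outputs have probability of order $n^{-b/3}$, and $c_r\asymp r^{-b}$ must exceed this overlap. See Appendix D.4. □

### 3.3 A Kernel Outside the Family

The task itself permits much larger radii. The following observation uses the $q$-gram argument of Ukkonen (1992).

**Proposition 3** (Contiguous windows). *Let $w=\lceil3\log n/\log(1/\max_v\pi(v))\rceil$. For large $n$, with probability at least $1-1/n$, the kernel that outputs a uniformly random window of $w$ consecutive tokens separates $x$ from $y$ at radius $\lfloor n/(4w)\rfloor$. It uses $O(1)$ samples and the certificate $[\underline p-1/2]_+$.*

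*Proof.* The texts share a window with probability at most $n^2(\max\pi)^w\le1/n$. Otherwise, the indicator of the windows of $x$ has $p(x)=1$ and $p(y)=0$. Each edit destroys at most $w$ windows and increases their number by at most one. The original and attacked distributions therefore overlap in mass at least $(n-w+1-rw)/(n-w+1+r)\ge1/2$. The certificate is thus valid, and passes at $\tau=1/4$ with constantly many samples. □

## 4 Comparison of Sampling Requirements

Table 1 inverts the two theorems.

Table 1: Orders of growth for two random texts. Polynomial budgets have sufficiently large fixed degree. The last two columns take $r=n^\zeta$ with $\zeta$ fixed.

| Rate and certificate | Radius at polynomial budget | Least $\log N$, $\frac12<\zeta\le\frac35$ | Least $\log N$, $\frac35\le\zeta<1$ |
|---|---|---|---|
| Beta, joint removal | $n^{1/3}$ | unattainable | unattainable |
| Best rate, joint removal | $\sqrt n$ | $r^{3/2}/\sqrt n$ | $r^{3/2}/\sqrt n$ |
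| Best rate, exact | $\sqrt n(\log n)^{1/4}$ | $r^4/n^2$ | $r^{3/2}/\sqrt n$ |

**The jump at $\sqrt n$.** Under joint removal, no budget up to $\exp(n^{1/4})$ improves by more than a constant factor on a detector that reads one token. That detector needs only $O(n)$ samples (Appendix D.2).

**The cost of the loose certificate.** For $\frac12<\zeta<\frac35$, merging patterns that produce the same text saves a superpolynomial factor in samples. For $\frac35\le\zeta<1$, it changes $\log N$ by at most a constant factor.

## 5 Conclusion

For two i.i.d. texts and the budgets of Theorem 1, no distribution of deletion rates improves on the best fixed rate by more than a constant factor in radius. An exact certificate helps in a precisely delimited range, and retaining contiguous tokens helps much more. The constants depend on the token distribution, so the results make no numerical prediction for short prompts over large vocabularies. They also do not cover protected prefixes, or certificates that use more about the detector than one probability estimate.

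## A NOTATION

| Symbol | Meaning |
|---|---|
| $\lambda$ | $1/\min_v\pi(v)$. |
| $M$ | Output length of the scheme on an input of length $n$. |
| $J=(J_1<\dots<J_m)$ | Uniformly random $m$-subset of $[n]$. |
| $P_x^m,\ U$ | Distribution of $x_J$, and the product measure $\pi^m$. |
| $Z=Z_x^m$ | Likelihood ratio $P_x^m/U$. |
| $\omega_m$ | Overlap $1-\mathrm{TV}(P_x^m,P_y^m)$. |
| $\varepsilon,\ \sigma^2,\ \xi$ | $m/n$, $\ m^{3/2}/n$, and $m^{5/4}/\sqrt n$. |

We write $\|F\|_k=(U|F|^k)^{1/k}$ for $k\ne0$. These quantities are taken over the output $z$ with $x$ fixed, and $\mathbb E$ in front of them averages over $x$. Constants $c,C>0$ may change between lines, and $n$ is large. Statements with failure probability $\eta$ are applied with $\eta/10$ when combined.

For every rate distribution, $K_x=\sum_m\mathbb P(M=m)P_x^m$, with the same weights for all texts of length $n$. Keeping $h$ random tokens out of $m$ maps $P_x^m$ to $P_x^h$ and $\pi^m$ to $\pi^h$. By this *subsampling*, $\omega_m$ is nonincreasing in $m$ and $\|Z^m_x-1\|_\infty$ is nondecreasing. Binomial moment-generating-function bounds also hold for sampling without replacement (Hoeffding, 1963).

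## B LIKELIHOOD RATIOS OF RANDOM SUBSEQUENCES

### B.1 Hypercontractivity

For $s>0$, let $T_s$ multiply the degree-$d$ part of the orthogonal decomposition of a function on $(\mathcal V^m,U)$ by $s^d$. For $s\le1$, this is the Markov operator that resamples each coordinate with probability $1-s$.

**Lemma 4.** *There is $A=A(\pi)\ge1$ such that, for $k\ge2$ and $s=\sqrt{Ak}$, every $F$ satisfies $\|F\|_k\le\|T_sF\|_2$. If $T_sF\ge0$, then also $\|F\|_{-k}\ge\|T_sF\|_{1/2}$.*

*Proof.* The general hypercontractivity theorem states that $\|T_\rho G\|_k\le\|G\|_2$ for $0\le\rho\le(k-1)^{-1/2}\lambda^{1/k-1/2}$ (O'Donnell, 2014, Chapter 10). This gives the first claim when $A\ge\lambda$.

For the second, start with $m=1$. Apart from the trivial case $F=0$, normalize $T_sF=1+h$ with $Uh=0$. Then $-1\le h\le\lambda$ and $\|h\|_\infty^2\le\lambda\|h\|_2^2$. On this range $\sqrt{1+h}\le1+h/2-ch^2$, so
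$$\|1+h\|_{1/2}\le\exp(-2c\|h\|_2^2).$$
For large $A$, we have $\log F\ge h/s-h^2/s^2$. Hoeffding's lemma then gives
$$\|F\|_{-k}\ge\exp\big(-(1+k/2)\|h\|_\infty^2/s^2\big)\ge\exp(-\lambda\|h\|_2^2/A).$$
Taking $A$ large proves the one-coordinate case.

For general $m$, put $G=T_sF$, and let $T'$ apply $T_{1/s}$ to all coordinates except the first. The one-coordinate case and concavity of $\|\cdot\|_{1/2}$ on nonnegative functions give
$$\|F\|_{-k,z_1}\ge\|T'G\|_{1/2,z_1}\ge T'\|G\|_{1/2,z_1}.$$
Induction on the remaining coordinates completes the proof. □

### B.2 Second Moments

Let $\chi(v,v')=\mathbf 1[v=v']/\pi(v)-1$. Under $\pi\otimes\pi$, it has mean zero in each argument and second moment $V-1$. We have

$$Z(z)=\mathbb E_J\prod_{i=1}^m\big(1+\chi(z_i,x_{J_i})\big). \tag{3}$$

Its degree-$d$ part $Z^{(d)}$ collects the products of $d$ factors $\chi$.

**Lemma 5.** *For $1\le d\le m\le n/2$,*
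$$\mathbb E\|Z^{(d)}\|_2^2\le\frac{(C\sigma^2)^d}{\Gamma((d+1)/2)}.$$
*The same bound holds if (3) is restricted to any event for $J$ that does not depend on $x$.*

*Proof.* The products $\prod_{i\in S}\chi(z_i,x_{j_i})$, indexed by $S\subseteq[m]$ and an increasing tuple $j$, are orthogonal in $(x,z)$. Indeed, for two distinct products, some variable occurs in only one of them. Hence
$$\mathbb E\|Z^{(d)}\|_2^2=(V-1)^d\sum_{|S|=d}\sum_j\mathbb P(J_S=j)^2\le(V-1)^d\sum_{|S|=d}\max_j\mathbb P(J_S=j).$$
Restricting $J$ only decreases these probabilities.

Let $m_0,\dots,m_d$ and $n_0,\dots,n_d$ be the sizes of the gaps left by $S$ in $[m]$ and by $j$ in $[n]$. Write $\beta_h(i)=\mathbb P(\mathrm{Bin}(h,\varepsilon)=i)$. Since $\varepsilon\le1/2$, we have $\beta_h(i)\le C/\sqrt{i+1}$. For $i\ge1$, this follows from the usual bound on the largest binomial probability when $h\varepsilon\ge i/2$, and from Chebyshev's inequality otherwise. Also, $\beta_n(m)\ge c/\sqrt m$. Therefore
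$$\mathbb P(J_S=j)=\frac{\varepsilon^d\prod_l\beta_{n_l}(m_l)}{\beta_n(m)}\le C^d\varepsilon^d\sqrt m\prod_{l=0}^d(m_l+1)^{-1/2}.$$

The sets $S$ correspond to the tuples with $\sum_lm_l=m-d$. Since $(i+1)^{-1/2}\le2\binom{2i}{i}4^{-i}$, the sum of the last product over these tuples is at most
$$2^{d+1}[u^{m-d}](1-u)^{-(d+1)/2}\le\frac{2^{d+1}m^{(d-1)/2}}{\Gamma((d+1)/2)}.$$
Here we used $\Gamma(v+h)/\Gamma(v)\le(v+h)^h$ for $h\ge0$. Finally, $\varepsilon\sqrt m=\sigma^2$. □

Summing over $d$ and applying Lemma 4 gives, for $k\ge2$,

$$\mathbb E\|T_{\sqrt{Ak}}Z\|_2^2\le Ce^{Ck^2\sigma^4}, \tag{4}$$

$$\mathbb E\|Z-1\|_k^2\le Ck\sigma^2,\qquad\mathbb E\|Z-1-Z^{(1)}\|_k^2\le C(k\sigma^2)^2\qquad\text{if }k\sigma^2\le c. \tag{5}$$

Since $\|F\|_\infty\le\sqrt\lambda\,\|F\|_{2m}$, it follows that

$$\mathbb E\|Z-1\|_\infty^2\le C\xi^2,\qquad\mathbb E\|Z-1-Z^{(1)}\|_\infty^2\le C\xi^4\qquad\text{if }m\le cn^{2/5}. \tag{6}$$

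### B.3 Negative Moments

Reverse hypercontractivity requires nonnegativity after applying $T_s$ with $s>1$. We obtain it by discarding patterns that crowd into a short interval.

**Lemma 6.** *Fix $\beta\in(0,1)$, and suppose $m\ge1$, $k\ge2$ and $k\varepsilon\le n^{-\beta}$. There is $H=H(x)\ge1$ with $\mathbb EH^2\le Ce^{Ck^2\sigma^4}$ such that, with probability at least $1-1/n$,*
$$\|Z\|_k\le H,\qquad\|1/Z\|_k\le8H^2.$$

*Proof.* Put $s=\sqrt{Ak}$, $w=\lceil\sqrt{k/\varepsilon}\rceil$ and $D=\lceil4/\beta\rceil$. Then $\varepsilon w\le2n^{-\beta/2}$ and $k/w\le n^{-\beta/2}$. Partition $[n]$ into intervals of length between $w$ and $2w$. Call $J$ *sparse* if it has at most $D$ points in each interval. This fails with probability at most $n(2w\varepsilon)^{D+1}\le1/2$.

Let $F$ be (3) restricted to sparse $J$. Then $0\le F\le Z$ and $UF\ge1/2$. Set $H=\max(\|T_sZ\|_2,\|T_sF\|_2)$. By Lemma 5, bound (4) applies to both functions.

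Conditioning on the number of points in each interval expresses $T_sF$ as a nonnegative combination of products. Each factor has the form $T_sZ^h_{x_I}$, for an interval $I$ and $h\le D$, and the factors read disjoint segments of $z$.

Consider $G=T_sZ^h_{x_I}-1$ as a function of $x_I$ and $z\in\mathcal V^h$ jointly. Its terms with $d$ factors have joint degree $2d$. For $q=12/\beta$, Lemmas 4 and 5 give
$$(\mathbb E\,U|G|^q)^{2/q}\le\sum_{d=1}^D(Aq)^{2d}(CAkD^{3/2}/w)^d\le C_\beta n^{-\beta/2}.$$
Thus $\mathbb P(\max_z|G|>1)\le\lambda^D\,\mathbb E\,U|G|^q=O(n^{-3})$. By a union bound over $I$ and $h$, all factors are nonnegative with probability at least $1-1/n$.

On this event, Lemma 4 and Hölder's inequality yield
$$\|Z\|_{-k}\ge\|F\|_{-k}\ge\|T_sF\|_{1/2}\ge\frac{\|T_sF\|_1^3}{\|T_sF\|_2^2}\ge\frac1{8H^2}.\qquad\square$$

## C UPPER BOUNDS IN THEOREM 1

### C.1 From Probabilities to Sample Counts

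**Lemma 7.** *(i) If $L_r(p(x)-\Delta)\ge p(y)+\Delta$ for some $\Delta>0$, and $N\ge C\Delta^{-2}$, then the threshold $\tau=p(y)+\Delta$ separates the texts at radius $r$.*

*(ii) With at most $N$ samples, $\mathbb P(\underline p>[p(x)-\delta]_+)\le\alpha+N\delta$ for every $\delta\ge0$.*

*Proof.* Let $S$ count harmful decisions among $N$ samples. Hoeffding's inequality gives $\underline p\ge S/N-\sqrt{\log(1/\alpha)/(2N)}$. It also gives $S/N\ge p(x)-N^{-1/2}$ with probability above $1/2$. Since $\tau\ge\Delta\ge N^{-2}$, this proves (i).

For (ii), the event would have probability at most $\alpha$ if the decisions had mean $[p(x)-\delta]_+$. Changing the mean to $p(x)$ changes their joint distribution by at most $N\delta$ in total variation. □

### C.2 Indistinguishability of the Two Texts

Write $P\approx_{\kappa,\delta}P'$ if $Pf\le e^\kappa P'f+\delta$ and $P'f\le e^\kappa Pf+\delta$ for every $f$ with values in $[0,1]$.

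**Proposition 8.** *Let $t$ be as in Theorem 1. There is a constant $\Lambda\ge1$ such that, for $\rho\ge\Lambda(\sqrt n\,t^{1/4}+n^{1/3}t^{2/3})$, with probability at least $1-\eta$,*
$$P_x^m\approx_{m\rho/n,\,e^{-4t}}P_y^m\qquad\text{for all }1\le m\le4tn/\rho.$$

*Proof.* It suffices to treat powers of two $m$ with $\kappa:=m\rho/(4n)\le2t$, and to show that
$$P_x^m\approx_{\kappa,e^{-7t}}U, \tag{7}$$
and likewise for $y$. Indeed, these relations give $P^m_x\approx_{2\kappa,e^{-4t}}P^m_y$, and subsampling then handles all lengths in $(m/2,m]$. For these $m$, we have $\varepsilon\le8t/\rho=o(1)$.

Let $B=\{z:|\log Z(z)|>\kappa\}$ and $q=\min(20t,\ m\log\lambda+2)$. We will prove
$$U(B)\le2e^{-q},\qquad\|Z\|_2\le e^\kappa. \tag{8}$$
If $q=m\log\lambda+2$, this forces $B=\varnothing$. Otherwise, $U(B)\le2e^{-20t}$ and $P^m_x(B)\le\|Z\|_2\sqrt{U(B)}\le e^{-7t}$. In both cases (7) follows.

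The condition on $\rho$ gives
$$\frac{q\sigma^2}{\kappa^2}=\frac{16qn}{\rho^2\sqrt m}\le\frac C{\Lambda^2}\min\Big(\sqrt{\tfrac tm},\sqrt{\tfrac mt}\Big),\qquad\frac{\sigma^4}{\kappa^3}=\frac{64n}{\rho^3}\le\frac{64}{\Lambda^3t^2}. \tag{9}$$
Choose a large constant $\kappa_0\ge1$, and then choose $\Lambda$ large.

*Case $\kappa\le\kappa_0$.* By (9), bound (5) applies with $k=q$. Markov's inequality gives $\|Z-1\|_q\le\kappa/(2e\kappa_0)$, except with probability $C\kappa_0^2q\sigma^2/\kappa^2$. Then $|Z-1|\le\kappa/(2\kappa_0)\le1/2$ outside a set of $U$-measure $e^{-q}$, which implies (8). By (9), the failure probabilities sum over powers of two to at most $C\kappa_0^2/\Lambda^2$.

*Case $\kappa>\kappa_0$.* Take $k=40t/\kappa\ge20$. Then
$$k\varepsilon=160t/\rho\le160(t/n)^{1/3}\le n^{-(1-\gamma)/4},\qquad k^2\sigma^4\le C\kappa/\Lambda^3.$$
Lemma 6 applies, with $\mathbb EH^2\le Ce^{\kappa/4}$. Hence $\|Z\|_k$ and $\|1/Z\|_k$ are at most $e^{\kappa/2}$, except with probability $Ce^{-\kappa/4}+1/n$. Markov's inequality gives $U(B)\le2e^{-k\kappa/2}=2e^{-20t}$, so (8) holds. These failure probabilities sum to at most $Ce^{-\kappa_0/4}+o(1)$.

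The total over both cases and both texts is below $\eta$. □

### C.3 One Attack for Every Output Length

**Lemma 9.** *There is an absolute constant $\theta>0$ with the following property. For every $x\in\mathcal V^n$ and $128\le r\le n$, there is $x'\in\mathcal B_r(x)$ of length $n$ such that, for each $1\le m\le n$, some test $\phi:\mathcal V^m\to[0,1]$ satisfies*
$$\max\{P_x^m(1-\phi),\ P^m_{x'}\phi\}\le\frac1{1+e^{\theta mr/n}}.$$

*Proof.* Let $v\in\mathcal V$ be least frequent in the last $\lfloor r/4\rfloor$ positions. The set $G$ of these positions with $x_j\ne v$ has size at least $r/16$. Obtain $x'$ by overwriting the last $r$ tokens with $v$. Put $u=mr/n$.

Suppose $u\ge64$. Let $\phi=0$ if the last $\lceil u/2\rceil$ output tokens all equal $v$, and let $\phi=1$ otherwise. Under $x'$, an error requires fewer than $u/2$ of the last $r$ positions to survive. This has probability at most $e^{-u/8}$. Under $x$, an error requires either that more than $u/2$ of the last $\lfloor r/4\rfloor$ positions survive, or that no position of $G$ survives. This has probability at most $e^{-u/12}+e^{-u/16}$. Both errors are at most $1/(1+e^{u/32})$.

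Suppose $u<64$, so that $m\le n/2$. For $j\in G$,
$$\mathbb P(J_m=j)=\frac mn\prod_{i=1}^{m-1}\Big(1-\frac{n-j}{n-i}\Big)\ge\frac mn\Big(1-\frac r{2n}\Big)^{m}\ge\frac mne^{-u}.$$
Let $\phi_0$ indicate that the last output token differs from $v$. Then
$$\Delta:=P^m_x\phi_0-P^m_{x'}\phi_0\ge\mathbb P(J_m\in G)\ge e^{-64}u/16.$$
The test $\phi=(1+\phi_0-P_x^m\phi_0+\Delta/2)/2$ takes values in $[0,1]$. Both of its errors equal $1/2-\Delta/4\le1/(1+e^\Delta)$. Take $\theta=e^{-64}/16$. □

### C.4 The Exact Certificate

Let $r=\lceil\Lambda\theta^{-1}(\sqrt n\,t^{1/4}+n^{1/3}t^{2/3})\rceil$, which is at most $n$. Assume the event of Proposition 8 with $\rho=\theta r$. Take $x'$ from Lemma 9 and put $\delta=N^{-4}$. For an arbitrary detector $f$, we construct $g$ with values in $[0,1]$ such that
$$P_x^mg\ge P_x^mf-\delta=:u_1,\qquad P_{x'}^mg\le P_y^mf+\delta=:u_0\qquad\text{for every }m. \tag{10}$$

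Define $g$ separately on each output length. Put $\kappa=\theta mr/n$, and let $\phi$ be the test in Lemma 9. If $m=0$, take $g=f$. If $\kappa>4t$, take $g=\phi$. If $0<\kappa\le4t$ and $u_1\le u_0$, take the constant $[u_1]_+$.

In the remaining case, Proposition 8 applied to $f$ and $1-f$ gives $u_1\le e^\kappa u_0$ and $1-u_0\le e^\kappa(1-u_1)$. Consequently,
$$g_0=\frac{e^\kappa u_0-u_1}{e^\kappa-1},\qquad g_1=\frac{e^\kappa u_1-u_0}{e^\kappa-1}$$
satisfy $0\le g_0\le g_1\le1$. Substituting the error bounds of Lemma 9 shows that $g=g_0+(g_1-g_0)\phi$ satisfies (10).

Now consider any scheme with $p(y)<\tau$ and $\tau\ge N^{-2}$. Average (10) over $M$ and put $g'=(1-N^{-2})g$. Then
$$K_{x'}g'<(1-N^{-2})(1+N^{-2})\tau<\tau,\qquad K_xg'\ge[p(x)-2N^{-2}]_+.$$
By (1), certification at radius $r$ or above requires $\underline p>K_xg'$. By Lemma 7(ii), this has probability at most $\alpha+2/N<1/2$. Hence $R^{\rm ex}(N)<r$. □

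### C.5 The Joint-Removal Certificate

Let $r=\lceil\Lambda(\sqrt n+n^{1/3}t^{2/3})\rceil$ for a large constant $\Lambda$. We claim that, with probability at least $1-\eta$,
$$\omega_m\ge e^{-mr/n}\qquad\text{for all }0\le m\le4tn/r. \tag{11}$$
We have $\omega_0=1$. By subsampling, it suffices to prove $\omega_m\ge e^{-\kappa}$ for powers of two $m$ with $\kappa:=mr/(2n)\le4t$. For these lengths,
$$\sigma^2/\kappa^2\le4\Lambda^{-2}m^{-1/2},\qquad\sigma^4\le128\Lambda^{-3}\kappa,\qquad\varepsilon\le8(t/n)^{1/3}.$$
Again choose $\kappa_0$ large, and then $\Lambda$ large.

If $\kappa\le\kappa_0$, bound (5) makes both $\|Z_x-1\|_2$ and $\|Z_y-1\|_2$ at most $1-e^{-\kappa}$, except with probability $C_{\kappa_0}\Lambda^{-2}m^{-1/2}$. The total variation distance is then at most $1-e^{-\kappa}$.

If $\kappa>\kappa_0$, Jensen's inequality and Lemma 6 with $k=2$ give
$$\omega_m=U\min(Z_x,Z_y)\ge\frac1{U(1/Z_x+1/Z_y)}\ge\frac1{8H(x)^2+8H(y)^2}\ge e^{-\kappa},$$
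except with probability $Ce^{-\kappa/2}+2/n$. Summing over powers of two proves (11).

Given $M=m$, any $r$ specified positions are all deleted with probability at most $e^{-mr/n}$. Thus every scheme satisfies
$$p(x)-p(y)-1+c_r\le\mathbb E_M[e^{-Mr/n}-\omega_M]\le N^{-4}.$$
If $p(y)<\tau$, certification requires $\underline p>p(y)+1-c_r\ge[p(x)-N^{-4}]_+$. Lemma 7(ii) and monotonicity of $c_r$ give $R^{\rm rem}(N)<r$. □

## D CONSTRUCTIONS AND PROOF OF THEOREM 2

### D.1 Long Outputs: Radius $n^{1/3}t^{2/3}$

**Lemma 10.** *For every integer $\ell\ge2$, deletion at the fixed rate $1-1/\ell$ satisfies*
$$\mathbb E[1-\mathrm{TV}(K_x,K_y)]\le C\exp(-cn/\ell^3).$$

*Proof.* Fix $\psi:\mathcal V\to\mathbb R$ with mean zero and variance one under $\pi$. Let $u=A_0\ell$ for a large even constant $A_0$. Take the first $k=\lfloor n/(u^2\ell)\rfloor$ blocks $x^1,\dots,x^k$ of $x$, each of length $u^2\ell$. We may assume $k\ge1$. Define
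$$S_l(s)=\sum_{i=1}^{u^2/2}\psi(z_{us+i})\sum_{\substack{1\le j\le u^2\ell\\|j-i\ell|\le13u\ell}}\psi(x^l_j),$$
omitting terms beyond the end of $z$. This score contains at most $14u^4/A_0$ products.

A *path* is an integer sequence $0=s_1\le\dots\le s_{k+1}$ with $\sum_l|s_{l+1}-s_l-u|\le4k$. There are at most $2^k\binom{5k}k\le64^k$ paths. Block $l$ *passes* if $s_{l+1}-s_l\ge u/2$ and $S_l(s_l)\ge u^2/4$. The detector returns one if at least $k/2$ blocks pass on some path.

*Outputs of $y$.* Given its length, $z$ is i.i.d. and independent of $x$. On a fixed path, the blocks with $s_{l+1}-s_l\ge u/2$ read disjoint variables. Their scores are independent and centered, with variance at most $14u^4/A_0$. Chebyshev's inequality and a union bound limit the error to $128^k(224/A_0)^{k/2}\le e^{-k}$.

*Outputs of $x$.* Let $M_l$ count the surviving tokens of block $l$, and put $s_l=\lceil\sum_{i<l}M_i/u\rceil$. Then $|s_{l+1}-s_l-M_l/u|<1$. Since $\mathbb Ee^{|M_l-u^2|/u}\le2e$, this sequence is a path except with probability $(2e)^ke^{-3k}\le e^{-k}$.

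Condition on the earlier blocks. This fixes the offset $o=us_l-\sum_{i<l}M_i\in[0,u)$. The surviving positions $j_i$ in block $l$ are sums of independent geometric gaps, continued past the block with auxiliary randomness. Each gap has mean $\ell$ and variance at most $\ell^2$. Kolmogorov's inequality gives
$$|j_i-i\ell|\le12u\ell\qquad\text{for all }i\le u^2,$$
except with probability $1/144$. For $u\ge48$, this event implies $M_l\ge3u^2/4$ and $s_{l+1}-s_l\ge u/2$. It also implies that, for $i\le u^2/2$, the token $z_{us_l+i}$ comes from position $j_{o+i}$ of block $l$, with $|j_{o+i}-i\ell|\le13u\ell$.

Given such a pattern, the score consists of $u^2/2$ squares $\psi(x^l_j)^2$ and products of tokens at distinct positions. Each unordered pair occurs at most twice. The mean is therefore $u^2/2$, and the variance is at most $Cu^2+28u^4/A_0$.

For large $A_0$, the pattern event and the score condition hold together with conditional probability at least $63/64$. Their conjunction does not depend on later blocks. More than $k/2$ blocks thus fail with probability at most $2^k64^{-k/2}\le e^{-k}$.

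The two errors sum to at most $3e^{-k}$ in expectation, and their sum bounds the overlap. □

Take $\ell=\lfloor c_1(n/t)^{1/3}\rfloor$, with $c_1$ small enough that the bound in Lemma 10 is at most $Ce^{-t}$. With probability $1-o(1)$, some detector then has $p(x)-p(y)\ge1-e^{-t/2}$. At $r=\lfloor t\ell/8\rfloor$, we have $c_r\ge e^{-2r/\ell}\ge e^{-t/4}$. Lemma 7(i) with $\Delta=e^{-t/4}/4$ yields
$$R^{\rm ex}(N)\ge R^{\rm rem}(N)\ge cn^{1/3}t^{2/3}. \tag{12}$$

### D.2 Short Outputs: Radius $\sqrt n$

**Lemma 11.** *There are $c_0,c>0$, depending on $\pi$ and $\eta$, such that for each $1\le m\le c_0n^{2/5}$, with probability at least $1-\eta$, some $z^*\in\mathcal V^m$ satisfies*
$$Z_x(z^*)-Z_y(z^*)\ge c\xi,\qquad Z_x(z^*)\le2.$$

*Proof.* The difference of the degree-one parts is $\sum_iD_i(z_i)$, where
$$D_i(v)=\sum_j\mathbb P(J_i=j)\big(\chi(v,x_j)-\chi(v,y_j)\big).$$
Each $D_i$ has $\pi$-mean zero. Hence $\max_vD_i(v)\ge|D_i(v_0)|/\lambda$ for any fixed token $v_0$.

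The order statistic $J_i$ has variance
$$\frac{i(m+1-i)(n+1)(n-m)}{(m+1)^2(m+2)}\le\frac{n^2}m.$$
Chebyshev's inequality and Cauchy–Schwarz give $\sum_j\mathbb P(J_i=j)^2\ge c\sqrt m/n$, while each weight is at most $m/n$. The Berry–Esseen error for $D_i(v_0)$ is therefore $O(m^{3/4}/\sqrt n)=o(1)$. For a small constant $c'$, it follows that
$$\mathbb P\big(|D_i(v_0)|<c'm^{1/4}/\sqrt n\big)\le\eta/4.$$
By Markov's inequality, with probability at least $1-\eta/2$, at least half the indices avoid this event. Maximizing each $D_i$ then gives a word with degree-one difference at least $c'\xi/(2\lambda)$.

By (6), with probability at least $1-\eta/2$, the higher-degree parts for both texts are uniformly $O(\xi^2)$, and $\|Z_x-1\|_\infty=O(\xi)$. Since $\xi\le c_0^{5/4}$, a small $c_0$ proves the lemma. □

Use $m=1$, the fixed rate $1-1/n$, and the indicator of $z^*$. Then $p(x)-p(y)\ge c/\sqrt n$, whereas $1-c_r\le r/n$. Lemma 7(i) separates the texts under joint removal at $r=\lfloor c\sqrt n/2\rfloor$ with $O(n)$ samples. Together with (12), this proves the lower bound on $R^{\rm rem}$.

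### D.3 Rare Outputs: Radius $\sqrt n\,t^{1/4}$

The exact certificate can exploit a rare word because edits change the probability of each short output only by a small relative amount.

**Lemma 12.** *There are $c_0,C>0$ such that, for each $1\le m\le c_0n^{2/5}$, the following holds with probability at least $1-\eta$. For all $1\le h\le m$, $z\in\mathcal V^h$ and $j\in[n]$, a uniform $h$-subset $J$ satisfies*
$$\mathbb P(j\in J\mid x_J=z)\le Cm/n.$$

*Proof.* The probability equals $(h/n)\,Y/Z_x^h(z)$, where $Y=\mathbb P(x_J=z\mid j\in J)/\pi^h(z)$. By (6) and subsampling, all $Z^h_x$ are at least $1/2$ with probability at least $1-\eta/2$. It remains to bound $Y$.

Halve $[n]$ repeatedly, obtaining levels $l=0,\dots,l_*=\lfloor\log_2m\rfloor$. Put $m_l=m2^{-l}$ and $h_l=\lceil(2e\lambda+1)m_l\rceil$. For an interval $I$ at level $l\ge1$, let $e_I=\|Z_{x_I}^{h_{l-1}}-1\|_\infty$. Bound (6) gives $\mathbb Ee_I^2\le C\xi^22^{-3l/2}$. There are $2^l$ such intervals, so $\mathbb E\max_Ie_I\le C\xi2^{-l/4}$. For small $c_0$, with probability at least $1-\eta/2$,
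$$\sum_{l=1}^{l_*}\ \max_{I\text{ at level }l}e_I\le1. \tag{13}$$

Let $I_l$ be the level-$l$ interval containing $j$, and let $X_l=|J\cap I_l|$. Let $l'$ be the first level with $X_l>h_l$, or $l_*$ if there is none. The interval $I_{l'}$ and the siblings of $I_1,\dots,I_{l'}$ partition $[n]$. The sibling of $I_l$ contains at most $X_{l-1}\le h_{l-1}$ points of $J$.

Given $j\in J$ and all the counts, the patterns in these parts are independent, and they are uniform in each sibling. By (13) and subsampling, the conditional likelihood ratio of any $z$ is at most $e\lambda^{X_{l'}}$.

Given $j\in J$, the variable $X_l-1$ is hypergeometric with mean at most $2m_l$. Thus
$$\mathbb E\big[\lambda^{X_l}\mathbf 1[X_l>h_l]\,\big|\,j\in J\big]\le e^{-h_l}\,\mathbb E\big[(e\lambda)^{X_l}\,\big|\,j\in J\big]\le e\lambda\,e^{-m_l}.$$
Since $1\le m_{l_*}<2$, we conclude that $Y\le e\lambda^{h_{l_*}}+e^2\lambda\sum_le^{-m_l}\le C$. □

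Now take
$$m=\Big\lfloor\min\Big(\frac t{10\log\lambda},\ c_2n^{2/5}\Big)\Big\rfloor,$$
the fixed rate $1-\varepsilon$, and the indicator of the word $z^*$ from Lemma 11. Put $W=\mathbb P(M=m)U(z^*)\ge cm^{-1/2}\lambda^{-m}$. Then
$$p(x)\le2W,\qquad p(x)-p(y)\ge4\Delta,\qquad\text{where }\Delta=c\xi W.$$

For large $n$, we have $m\ge\log n/(6\log\lambda)$. Hence $\Delta\ge e^{-C_1m}$, with $C_1$ independent of $c_2$. Choose a constant integer $B$ such that $\mathbb P(M>Bm)\le(e/B)^{Bm}\le\Delta$. Then choose $c_2$ so that Lemma 11 applies to $m$ and Lemma 12 applies to $Bm$.

For $x'\in\mathcal B_r(x)$, an edit alignment leaves at most $r$ positions of $x$ unmatched. Each pattern that retains none of them corresponds to a distinct pattern of $x'$ with the same output. Since $|x'|\le n+r$, its probability under $x'$ is at least $(1-\varepsilon)^r$ times its probability under $x$. Lemma 12 and a union bound over unmatched positions give
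$$K_{x'}(z)\ge(1-C\varepsilon r)K_x(z)\qquad\text{for all }|z|\le Bm.$$

Take $r=\lfloor c_3\xi/\varepsilon\rfloor=\lfloor c_3\sqrt n\,m^{1/4}\rfloor$ with $c_3$ small. Then
$$L_r^{\rm ex}(p(x)-\Delta)\ge p(x)-2\Delta-2C\varepsilon rW\ge p(x)-3\Delta\ge p(y)+\Delta.$$
Finally, $C\Delta^{-2}\le Cn\lambda^{2m}\le Ce^{7t/10}\le N$. Lemma 7(i) gives
$$R^{\rm ex}(N)\ge c\sqrt n\,\min(t,n^{2/5})^{1/4}.$$
When $t\ge n^{2/5}$, we have $n^{1/3}t^{2/3}\ge\sqrt n\,t^{1/4}$, so (12) covers the remaining budgets. This completes the proof of Theorem 1. □

### D.4 Proof of Theorem 2

For the Beta distribution, ratios of gamma functions give $c_r\asymp r^{-b}$ and
$$\mathbb P(M=m)=\binom nm\frac{\mathrm B(a+n-m,\,b+m)}{\mathrm B(a,b)}\asymp(m+1)^{b-1}n^{-b}\qquad(m\le n/2). \tag{14}$$
Let $\omega=\mathbb E_M\omega_M=1-\mathrm{TV}(K_x,K_y)$.

*Upper bound.* By (5) and subsampling, with probability at least $1-\eta/2$, we have $\omega_m\ge1/2$ for all $m\le cn^{2/3}$. Then (14) gives $\omega\ge cn^{-b/3}$.

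For a separating scheme, certification has probability at least $1/2$, and $\underline p\le p(x)$ has probability at least $3/4$. These events intersect, so $p(x)-1+c_r>p(y)$. Thus $c_r>\omega$, which forces $r\le Cn^{1/3}$ at every budget.

*Lower bound.* For $1\le m\le n$, put $\ell=\lceil2n/m\rceil$. At the fixed rate $1-1/\ell$, the output length is at most $m$ with probability at least $1/2$. The overlap at this rate is therefore at least $\omega_m/2$. Lemma 10 yields $\mathbb E\omega_m\le Ce^{-cm^3/n^2}$.

Summing against (14), with lengths above $n/2$ contributing at most $Ce^{-cn}$, gives $\mathbb E\omega\le Cn^{-b/3}$. Hence $\omega\le\Delta:=C'n^{-b/3}$ with probability at least $1-\eta/2$. Choose a detector with $p(x)-p(y)=1-\omega$, and choose $r=\lfloor cn^{1/3}\rfloor$ with $c$ small enough that $c_r\ge3\Delta$. Lemma 7(i) separates the texts whenever $N\ge Cn^{2b/3}$. □
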